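# Model-Free Screening and Discriminant Analysis With Many Classes: Matching an Oracle on Sliced Ranks

Claude

*Autonomous unpublished manuscript*

We ask whether one model-free procedure can screen and classify as well as a procedure designed for the true distribution. We show that it nearly can when the $R$ classes are equally likely and every procedure sees each predictor through $K$ slices of its ranks. First, we construct a marginal index that retains what any marginal rule, symmetric in the class names, would retain from a fraction $1-\delta$ of each slice. Its false retention rate is larger by a factor depending only on $K$, $\delta$, and a tolerance for misses. The predictors may be arbitrarily dependent. Second, we construct a classifier for conditionally independent predictors whose class-conditional laws are drawn independently from an unknown distribution $\Pi$ that is exchangeable in the classes. If $p\to\infty$ and $R\log(Rp)=o(n)$, its error eventually exceeds by at most $\epsilon$ that of the Bayes rule which knows $\Pi$ and sees the sliced data on a fraction $1-\epsilon$ of the observations and predictors. This holds uniformly in $\Pi$, with no condition on moments, smoothness, sparsity, or signal strength. We also obtain a threshold for the number of classes that can be told apart.

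KEY WORDS: Empirical Bayes; Oracle inequality; Sure screening property; Ultrahigh dimensional classification

## 1. INTRODUCTION

Classification with far more predictors than observations usually begins by examining the predictors one at a time. Since Fan and Lv (2008), many marginal indices have been proposed that need no regression model (Zhu et al. 2011; Li, Zhong, and Zhu 2012; Mai and Zou 2013; Cheng, Li, and Ke 2026). Cui, Li, and Zhong (2015) introduced the mean variance (MV) index, which depends only on ranks and allows the number of classes to diverge. They proved its sure screening property and left open the construction of a model-free and robust discriminant rule to follow it. Each of these indices is justified by a lower bound on its own population value. Such results do not say how much is lost by not knowing the model.

Optimality theory has mostly been developed within parametric families. Donoho and Jin (2009), Jin (2009), and Ingster, Pouet, and Tsybakov (2009) found the classification boundary for two normal classes with rare and weak effects. Pan, Wang, and Li (2016) and Abramovich and Pensky (2019) studied linear discriminant analysis with many classes. Moryoussef and Kipnis (2026) obtained the exact boundary for $R\asymp\log p$ normal classes with spherical contrasts of a common size. Greenshtein and Park (2009) and Dicker and Zhao (2016) estimated the distribution of normal means by empirical Bayes methods. To our knowledge, no rule has been shown to approach the Bayes error simultaneously over all shapes, sparsity levels, and strengths of the class effects.

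In this article, we give such a rule for equally likely classes and sliced ranks. Its basis is a new index, which measures how often two subsamples produce the same contingency table once the class names are erased. The null mean of this index is bounded by a constant free of both $n$ and $R$. This fact has two consequences.

1. Under any dependence among the predictors, the index is nearly as good for screening as every marginal rule that uses the same slices, treats the class names symmetrically, and has slightly fewer observations (Theorem 2.1).
2. Suppose the predictors are conditionally independent, with class-conditional laws drawn independently from any class-exchangeable $\Pi$. Then one classifier nearly attains the error of the Bayes rule that knows $\Pi$ and has slightly less sliced data (Theorem 3.1). The growth condition $R\log(Rp)=o(n)$ is implied by that of Theorem 2.2 in Cui, Li, and Zhong (2015).

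The parametric results above compare with rules that see unsliced data, so ours does not formally contain them. Some restriction on the benchmark is unavoidable in our generality (Section 3.2). In the two-class rare and weak model with $n=p^{o(1)}$, slicing costs nothing in the classification boundary as $K$ grows (Corollary 3.1).

Several ideas are borrowed. Competing with all symmetric tests by counting types goes back to Hoeffding (1965), and was developed for unlabeled count profiles by Acharya et al. (2012). Han and Niles-Weed (2024) obtained dimension-free $\chi^2$ bounds for permutation mixtures through permanents and spectral products, which are close in spirit to Propositions 2.1 and 4.1. We fit the square root of a density, as did Good and Gaskins (1971), and average sequential estimates, as did Barron (1987). The threshold decision and its converse follow Shannon (1957) and Wolfowitz (1957). Willems et al. (2003) treated identification among many classes as a capacity problem when the distributions are known.

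Section 2 introduces the index and the screening procedure. Section 3 presents the classifier and its properties. Section 4 gives two extensions, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. A NEW SCREENING PROCEDURE

### 2.1 An Index Based on Coincidences Between Subsamples

Let $Y$ take values in $[R]=\{1,\ldots,R\}$, where $R\ge2$, and fix $K\ge2$. Order a sample of size $jK$ by the values of a predictor $X$, breaking ties at random, and cut it into $K$ slices of size $j$. List the labels in slice $b$, in sampling order, as column $b$ of a *label array* $Z\in[R]^{j\times K}$. Write $P_0$ and $E_0$ for probability and expectation when the entries are independent and uniform. This is the law of $Z$ when $Y$ is uniform and independent of $X$.

The *table* $T$ of an array records the number $T_{br}$ of occurrences of label $r$ in column $b$. Its *pattern* is the multiset of the $R$ vectors $(T_{1r},\ldots,T_{Kr})$. A function of an array is *invariant* if it depends only on the pattern.

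Fix $0<\delta\le1/2$ and put $j'=\lfloor(1-\delta)j\rfloor$. Given an array $z$, form $z'$ by drawing $j'$ entries without replacement from each column. Let $\mathsf A\phi(z)$ be the expectation of $\phi(z')$. Let $\pi(\tau|z)$ be the probability that $z'$ has pattern $\tau$, and let $\pi_0(\tau)$ be the probability of that pattern under $P_0$. Define

$$\kappa(z,w)=\sum_\tau\frac{\pi(\tau|z)\,\pi(\tau|w)}{\pi_0(\tau)},\qquad h(z)=\kappa(z,z).\tag{2.1}$$

We call $h$ the subsample coincidence (SC) index. It is large when two subsamples tend to agree on a pattern that is rare under independence.

**Proposition 2.1.** For all $j$ and $R$,

(1) $h(z)=\max\{[\mathsf A\phi(z)]^2:\ \phi\text{ invariant},\ E_0\phi^2\le1\}\ge1$;

(2) $E_0h\le C_\delta:=\exp(\delta^{-K-1})$.

Part (1) says that $h$ searches over all invariant statistics, and part (2) says that this search has bounded cost. Subsampling is essential: with $j'=j$, the null mean of $h$ would be the total number of patterns.

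### 2.2 Sure Independence Screening Using the SC Index

Consider a random sample of size $n=jK$ from $(X_1,\ldots,X_p,Y)$, and let $Z_k$ be the label array of $X_k$. We impose one condition.

(C1) $\mathbb P(Y=r)=1/R$ for every $r\in[R]$.

A *competitor of level $\alpha$* draws a subsample $Z_k'$ and retains predictor $k$ with probability $\varphi_k(Z_k')$, where $\varphi_k$ is invariant and $E_0\varphi_k\le\alpha$. Examples are the rules that threshold the sliced MV index, the Kolmogorov distance, or the mutual information. The functions $\varphi_k$ may also be chosen with full knowledge of the true distribution. For a tolerance $\gamma>0$, our procedure selects

$$\hat{\mathcal D}=\{k:\ h(Z_k)\ge\gamma^2/\alpha\}.$$

**Theorem 2.1.** [Competitive Sure Screening Property] Assume Condition (C1). If $X_k$ is independent of $Y$, then $\mathbb P(k\in\hat{\mathcal D})\le C_\delta\alpha/\gamma^2$. If $\tilde{\mathcal D}$ is selected by any competitor of level $\alpha$, then for every set $\mathcal D$ of $s$ predictors,

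$$\mathbb P(\mathcal D\subseteq\hat{\mathcal D})\ge\mathbb P(\mathcal D\subseteq\tilde{\mathcal D})-s\gamma.$$

Take $\mathcal D$ to be the active set and $\gamma$ a small multiple of $1/s$. The loss in $\log(1/\alpha)$ is then $2\log s+O(1)$. This is negligible in the usual ultrahigh dimensional setting, where $s\le n$, $\alpha\le n/p$, and $\log p$ grows as a power of $n$.

## 3. MODEL-FREE DISCRIMINANT ANALYSIS

### 3.1 A Classifier Based on the SC Index

We now have $n$ training observations and wish to predict the label $Y$ of a new one. Let $\theta_k=(F_{k1},\ldots,F_{kR})$ be the class-conditional laws of $X_k$. In addition to (C1), we assume the following, where $R$, $p$, and $\Pi$ may vary with $n$.

(C2) The vectors $\theta_1,\ldots,\theta_p$ are independent draws from a distribution $\Pi$ that is unchanged by permuting the $R$ classes. Given these vectors, the observations are independent, and the predictors of an observation in class $r$ are independent with laws $F_{1r},\ldots,F_{pr}$.

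(C3) $p\to\infty$ and $R\log(Rp)=o(n)$.

Condition (C2) is a nonparametric form of the random effects models cited in Section 1. Any proportion of the predictors may be inactive. An active predictor may affect one class or all of them, through any feature of its distribution.

Fix $0<\epsilon\le1/2$, and set

$$j_i=\Big\lfloor\Big\{1-\frac{(4-i)\epsilon}{5}\Big\}\frac nK\Big\rfloor\quad(0\le i\le3),\qquad J=j_3,\quad N=KJ,\quad H=12K/\epsilon.$$

The last $q=\lfloor\epsilon p/2\rfloor$ predictors are *pilot* predictors, and the first $p_1=p-q$ are *working* predictors. The classifier uses constants $\delta_1,\delta_2,u_0$ that depend only on $(\epsilon,K)$ and are specified in the Appendix.

*Step 1 (slicing).* Independently for each predictor, draw independent uniform labels: $N$ for a pilot predictor and $N-1$ for a working predictor. The $m$th occurrence of label $r$ brings the $m$th training observation of class $r$ into that predictor's *pool*. For a working predictor, the new observation is the last member of the pool. Cut each pool into $K$ slices of size $J$. If a class runs out of observations, output class 1.

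*Step 2 (learning).* For $i=1,2$, use (2.1) with $(j,\delta)=(j_i,\delta_i)$. Let $W_1,\ldots,W_q$ consist of the first $j_i$ rows of the pilot arrays. Define recursively

$$f_l(z)=\Big\{\frac1l\sum_{m<l}\frac{\kappa(z,W_m)}{\sqrt{f_m(W_m)}}\Big\}^2+\frac{h(z)}l,\qquad \hat f_i=\delta_i+\frac{1-\delta_i}{q}\sum_{l=1}^qf_l.\tag{3.1}$$

*Step 3 (scoring).* For each working predictor $k$ and $i=1,2$, let $b$ be the slice of the new observation and draw $t$ uniformly from $\{j_{i-1}+1,\ldots,j_i\}$. Insert the new observation at row $t$ of column $b$, moving the later members down. Let $O_{ik}$ consist of $(t,b)$ and the entries that precede this position when the array is read row by row. These entries are all training labels. Put

$$\ell_i(r|O)=\frac{E_0(\hat f_i\mid\text{preceding entries},\ Z_{tb}=r)}{E_0(\hat f_i\mid\text{preceding entries})}.\tag{3.2}$$

*Step 4 (decision).* Let $\ell^*=\min(H,\lambda\ell_2)$, with $\lambda=\lambda(O)\ge1$ chosen so that $R^{-1}\sum_r\ell^*(r|O)=1$. Put

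$$\bar\ell=\delta_2+(1-\delta_2)\ell^*,\qquad S_r=\sum_{k\le p_1}\log\bar\ell(r|O_{2k}).$$

If $\max_rS_r\ge\log R+u_0$, output a maximizer of $S_r$. Otherwise, output a maximizer of $\prod_{k\le p_1}\ell_1(r|O_{1k})$.

The two terms of $f_l$ have different roles. The second acts as a soft screen: it gives weight to a predictor whose own SC index is large compared with $p$. The first borrows strength across predictors, and so can use effects too weak to be screened individually.

### 3.2 Theoretical Properties

Our benchmark is an oracle that knows $\Pi$. It receives the labels of the first $n_0=\lfloor(1-\epsilon)n\rfloor$ training observations. For each of the first $p_0=\lfloor(1-\epsilon)p\rfloor$ predictors, it also receives the slices assigned in Step 1 to these observations and to the new one. An unassigned slice is recorded as missing; with probability tending to one, there are none.

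Let $\mathrm{err}^*(\Pi)$ be the smallest misclassification probability of any rule based on this information. Let $\mathrm{err}(\Pi)$ be that of our classifier. Both probabilities average over $\theta_1,\ldots,\theta_p$, the data, and the randomization.

**Theorem 3.1.** [Oracle Property] Fix $K\ge2$ and $0<\epsilon\le1/2$. Under Conditions (C1)–(C3), for all sufficiently large $n$,

$$\sup_\Pi\{\mathrm{err}(\Pi)-\mathrm{err}^*(\Pi)\}\le\epsilon,$$

where the supremum is over all class-exchangeable $\Pi$.

Because the bound is uniform, one may let $\epsilon\to0$ and $K\to\infty$ sufficiently slowly, at rates that do not depend on $\Pi$. Ignorance of the model then costs a vanishing fraction of the sliced data. The theorem covers oracle errors strictly between zero and chance, as well as the two extremes.

For many classes the error has a threshold. Let $P$ be the law of the $J\times K$ label array of one predictor in a random sample of size $N$, with $\theta$ integrated over $\Pi$. Let $D_j$ be the Kullback–Leibler divergence of the law of its first $j$ rows from $P_0$, and put

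$$\iota=(D_{j_1+1}-D_{j_1})/K.$$

This is the information that one predictor supplies about one more label after $Kj_1$ labels have been seen. It already accounts for not knowing whether the predictor is active.

**Theorem 3.2.** [Threshold for the Number of Classes] Under the conditions of Theorem 3.1, there are constants $u$ and $R_0$, depending only on $(\epsilon,K)$, such that the following hold for all sufficiently large $n$, uniformly in $\Pi$.

(1) If $(1-3\epsilon/4)p\iota\ge\log R+u$, then $\mathrm{err}(\Pi)\le\epsilon$.

(2) If $(1-3\epsilon/4)p\iota<\log R+u$ and $R\ge R_0$, then $\mathrm{err}^*(\Pi)\ge1-\epsilon$.

*Remark.* No rule can match an oracle that sees the raw data. Take $R=2$, cut $[0,1]$ into $2M$ equal intervals, and color half of them black. Let one class be uniform on the black intervals and the other on the rest, with the roles exchanged at random for each predictor. An oracle that knows the coloring makes no errors. Now average over colorings and let $M\to\infty$ with $n$ and $p$ fixed. The predictors become independent of the labels in total variation, so every rule has error near $1/2$ or above for some coloring.

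To see what slicing costs in a familiar case, code two classes as $\pm1$ and let

$$X_k=g_k(\sigma_k\mu Y+\varepsilon_k),\tag{3.3}$$

where the $g_k$ are unknown strictly increasing functions. The $\sigma_k$ are independent, equal to $1$ or $-1$ with probability $p^{-\beta}/2$ each, and zero otherwise, where $1/2<\beta<1$. The errors are independent with an unknown density $e^{-\psi}$, where $\psi''$ is bounded and continuous and the Fisher information $\mathcal F$ is finite. This includes the normal and all $t$ distributions. Let $\rho^*(\beta)=\beta-1/2$ for $\beta<3/4$, and $\rho^*(\beta)=(1-\sqrt{1-\beta})^2$ otherwise.

**Corollary 3.1.** In model (3.3), assume (C1), $\log n=o(\log p)$, $\log p=o(n)$, and $n\mu^2\mathcal F=2\rho\log p$ for a fixed $\rho>\rho^*(\beta)$. If $K$ is large enough and $\epsilon$ is small enough, then $\mathrm{err}\le\epsilon$ for all large $n$.

For normal errors, $\rho^*$ is the boundary below which no classifier is asymptotically better than guessing, even with the raw data and known $g_k$ (Jin 2009). Our rule reaches this boundary without using the form of the model.

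## 4. SOME EXTENSIONS

### 4.1 Categorical and Grouped Predictors

The proofs of Theorems 2.1, 3.1, and 3.2 use only three properties of the slicing: it ignores the labels, treats the observations symmetrically, and produces $K$ groups of equal size. The theorems therefore hold for genotypes, with ties broken at random. They also hold when each $X_k$ is a vector, sliced by successive rank splits of its coordinates. Dependence within such a group is unrestricted.

### 4.2 Screening in Polynomial Time

The sum in (2.1) has many terms when $R$ is large, but a variant of $h$ is a single permanent. Let $M_{c,c'}(x)=\sum_i\binom ci\binom{c'}i\,i!\,x^i$, and choose $x>0$ so that $xM_{j,j}'(x)/M_{j,j}(x)=(1-\delta)j$. Define

$$\tilde h(z)=\frac{2^K\operatorname{per}(Q)}{R!\,M_{j,j}(x)^K},\qquad Q_{rr'}=\prod_{b=1}^KM_{T_{br},T_{br'}}(Rx).$$

**Proposition 4.1.** We have $\tilde h\ge h$ and $E_0\tilde h\le2^KC_\delta$. Hence Theorem 2.1 holds with $\tilde h$ and $2^KC_\delta$ in place of $h$ and $C_\delta$.

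The permanent of a nonnegative matrix can be approximated within any fixed relative error in randomized polynomial time (Jerrum, Sinclair, and Vigoda 2004). Such an approximation changes only the constant in the false retention rate.

## 5. DISCUSSION

At a fixed resolution and with equally likely classes, the choice among class-symmetric marginal indices can be avoided at small asymptotic cost. Under Conditions (C2) and (C3), the same is true of the choice of classifier.

These are statements about what is statistically possible. The constants are very large, and we make no claim about performance at practical sample sizes. The classifier can be evaluated in polynomial time for bounded $R$ by summing over tables, but we have no such algorithm for diverging $R$. We also leave open unequal class probabilities, and classification under general dependence or nonexchangeable class effects.

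## APPENDIX

*Proof of Proposition 2.1.* Give the invariant functions on $[R]^{j'\times K}$ the inner product $\langle\phi,\phi'\rangle=E_0(\phi\phi')$. Let $v_z$ take the value $\pi(\tau|z)/\pi_0(\tau)$ on arrays with pattern $\tau$. Then

$$\mathsf A\phi(z)=\langle\phi,v_z\rangle,\qquad\kappa(z,w)=\langle v_z,v_w\rangle.$$

The Cauchy–Schwarz inequality gives the formula in (1), and $\phi=1$ gives $h\ge1$. By Parseval's identity, $E_0h=\sum_\phi E_0(\mathsf A\phi)^2$, where the sum is over any orthonormal basis.

The Hoeffding decomposition splits the space into orthogonal subspaces $\mathcal H_d$, indexed by $d\in\{0,\ldots,j'\}^K$. An element of $\mathcal H_d$ is the average of a completely degenerate invariant kernel $g$ over all choices of $d_b$ entries from each column $b$. Its squared norm is $E_0g^2/\prod_b\binom{j'}{d_b}$. The operator $\mathsf A$ maps it to the average of the same kernel over the larger array, whose squared norm is $E_0g^2/\prod_b\binom j{d_b}$.

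The dimension of $\mathcal H_d$ is at most the number $a_d$ of multisets of nonzero vectors in $\{0,1,\ldots\}^K$ with sum $d$. Hence

$$E_0h\le\sum_da_d\prod_b\binom{j'}{d_b}\Big/\binom j{d_b}\le\sum_da_d(1-\delta)^{|d|}=\prod_{m\ne0}\{1-(1-\delta)^{|m|}\}^{-1},\tag{A.1}$$

where $m$ ranges over nonnegative integer vectors and $|m|$ is the sum of the coordinates. The logarithm of the product is at most $\delta^{-1}\sum_m(1-\delta)^{|m|}=\delta^{-K-1}$. □

*Proof of Theorem 2.1.* The first claim follows from Proposition 2.1(2) and Markov's inequality. Given the data, the competitor retains $k$ with probability

$$\mathsf A\varphi_k(Z_k)\le\{h(Z_k)E_0\varphi_k^2\}^{1/2}\le\{\alpha h(Z_k)\}^{1/2}.$$

This is less than $\gamma$ if $k\notin\hat{\mathcal D}$. A union bound over $\mathcal D$ completes the proof. □

Theorems 3.1 and 3.2 require four lemmas. Throughout, $o(\cdot)$ terms are uniform in $\Pi$. We take $n$ so large that $q\ge\epsilon p/3$, $j_i-j_{i-1}\ge\epsilon J/6$, and $\min(\delta_1,\delta_2)J\ge1$.

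**Lemma A.1.** Let $0<\delta\le1/2$, $V\ge1$, $\eta=\delta/(2V)$, $0<y\le e^V$, and $\bar y=\delta+(1-\delta)y$. Then

(1) $y^{\eta(1-\delta)}\le1+\eta\log\bar y$;

(2) $\bar y^{-\eta}\le1-\eta(1-\delta)\log y$;

(3) $y\log^2y\le2(1+V)(y\log y-y+1)$.

*Proof.* Put $v=\log y$ and $w(v)=\log(1-\delta+\delta e^{-v})$. The function $w$ is convex, $w(0)=0$, and $w(V)\le-\delta/2=-\eta V$. Thus, for $0\le c\le\eta$, the function $w(v)+cv$ is nonnegative for $v\le0$ and nonpositive on $[0,V]$.

In (1) and (2), the right side minus the left side vanishes at $v=0$. Its derivative in $v$ is, respectively,

$$\eta(1-\delta)\{e^{-w}-e^{\eta(1-\delta)v}\}\quad\text{and}\quad\eta(1-\delta)\{e^{-(1+\eta)w-\eta v}-1\}.$$

Both have the sign of $v$, which proves (1) and (2). In (3), both sides and their first derivatives vanish at $y=1$. Their second derivatives are $2(1+\log y)/y\le2(1+V)/y$. □

Give each class an infinite sequence of observations, from which the training labels take initial segments. Let Step 1 draw from these infinite sequences. By Chernoff's inequality and (C3), with probability $1-o(1)$ every class occurs at least $(1-\epsilon/10)n/R$ times in the training sample, and at most that often in every pool. This modification therefore changes both error probabilities by $o(1)$, and we adopt it below. Each pool is now a random sample of size $N$. The pilot pools are independent of one another and of the working pools and $Y$. The working pools are independent and identically distributed given $Y$.

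**Lemma A.2.**

(1) The density $dP/dP_0$ is invariant and at most $K^N$. Each pair $(O_{ik},Y)$ can be generated by drawing $Z\sim P$, drawing an independent uniform position $(t,b)$ in rows $j_{i-1}+1,\ldots,j_i$, and setting $Y=Z_{tb}$.

(2) The sequence $D_j$ is nondecreasing and convex, with $D_0=0$.

(3) The Bayes error for predicting $Y$ from $(O_{1k})_{k\le p_0}$ is at most $\mathrm{err}^*+o(1)$.

*Proof.* Let $B$ be the sequence of slices of the members of a pool. The pairs of slices and labels are exchangeable. So $B$ is uniform on its $N!/(J!)^K$ possible values, and the probability of a sequence of pairs is a function $\omega(T)$ of its table. The labels are independent and uniform, so $\omega(T)\le R^{-N}$. By (C2), $\omega$ is unchanged by renaming the classes.

Given $(B,t)$, the map from label sequences to arrays is a bijection that preserves the table. Hence

$$\mathbb P(Z=z\mid B,t)=\frac{N!}{(J!)^K}\,\omega\{T(z)\}\le K^NR^{-N}.$$

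Thus $Z\sim P$ is independent of $(B,t)$. Since $b=B_N$ is uniform, (1) follows.

The increment $D_j-D_{j-1}$ is $K\log R$ minus the conditional entropy of row $j$ given the earlier rows. The rows are exchangeable, which gives (2).

For (3), let $n_1=\lfloor(1-0.9\epsilon)n\rfloor$ and consider the following events.

- Every class occurs at most $(1-0.95\epsilon)n/R$ times among the first $n_0$ training labels.
- Every class occurs at least that often among the first $n_1$ labels of every pool.
- No slice contains more than $j_0$ of the first $n_1$ members of its pool.

By binomial and hypergeometric tail bounds, they all hold except with probability at most $(p+1)(R+K)e^{-cn/R}=o(1)$, where $c=c(\epsilon,K)>0$.

On these events, the labels of the first $n_1$ members of pool $k$ can be read from its slice sequence and the first $j_0$ rows of its array. These rows are part of $O_{1k}$. The $m$th member with label $r$ is the $m$th training observation of class $r$. So the oracle's input is determined by the training labels, the slice sequences, and $(O_{1k})_{k\le p_0}$. By the independence proved above, the first two are independent of $Y$ given the third. This proves (3). □

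For a positive function $f$ of $j$ rows, write $\Gamma(f)=E_P\log f$, with $f$ held fixed in the expectation.

**Lemma A.3.** Let $\hat f$ be given by (3.1) with parameters $(j,\delta)$. Put $\Lambda=C_\delta(1+\log q)$ and $V=N(1+\log K)$. Then $E_0\hat f\le1+\Lambda/q$, and

$$E\,\Gamma(\hat f)\ge(1-\delta)D_{j'}-1/q.\tag{A.2}$$

For fixed $x>0$, with probability at least $1-2e^{-x}-o(1)$,

$$\Gamma(\hat f)\ge(1-2\delta)D_{j'}-(1+4xV/\delta)/q.\tag{A.3}$$

*Proof.* Put

$$s_l=f_l(W_l)^{1/2},\qquad\Phi_l=\sum_{m\le l}v_{W_m}/s_m,\qquad y_l=\langle\Phi_{l-1},v_{W_l}\rangle/l.$$

Then $f_l=(\mathsf A\Phi_{l-1}/l)^2+h/l$, so $h(W_l)=l(s_l^2-y_l^2)$. Consequently,

$$\|\Phi_l\|^2-\|\Phi_{l-1}\|^2=2ly_l/s_l+l(1-y_l^2/s_l^2)\le2l,$$

and $\|\Phi_l\|^2\le l(l+1)$. By Jensen's inequality, $E_0(\mathsf A\phi)^2\le\|\phi\|^2$. With Proposition 2.1, this gives $E_0f_l\le1+C_\delta/l$ and the bound on $E_0\hat f$.

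Let $w\ge0$ be invariant with $E_0w=1$. Since $\log y\le y-1$,

$$\sum_l\log\frac{\mathsf A\sqrt w(W_l)}{s_l}\le\langle\sqrt w,\Phi_q\rangle-q\le\frac12.$$

Jensen's inequality now gives, for every data sequence,

$$\sum_l\log f_l(W_l)\ge\sum_l(\mathsf A\log w)(W_l)-1.\tag{A.4}$$

Let $L\le K^N$ be the density of the first $j'$ rows under $P$ with respect to $P_0$. By invariance, it is also the density of a subsample of $W_l$. Take $w=L$ in (A.4). Since $f_l$ is independent of $W_l$, taking expectations gives $\sum_lE\,\Gamma(f_l)\ge qD_{j'}-1$. Concavity of the logarithm yields (A.2).

For (A.3), use the notation $\eta$ and $\bar y$ of Lemma A.1. By Jensen's inequality and part (2) of that lemma,

$$E\exp\{-\eta(\mathsf A\log\bar L)(W_l)\}\le E_P\bar L^{-\eta}\le\exp\{-\eta(1-\delta)D_{j'}\}.$$

Apply (A.4) with $w=\bar L$ and Markov's inequality. Except with probability $e^{-x}$,

$$\sum_l\log f_l(W_l)\ge(1-\delta)qD_{j'}-1-x/\eta.$$

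Next, $\mathbb P\{\max_lf_l(W_l)>e^V\}\le qK^N(1+C_\delta)e^{-V}=o(1)$. By Lemma A.1(1) and successive conditioning,

$$E\exp\Big[\eta\sum_l\big\{(1-\delta)\log\min(f_l(W_l),e^V)-\Gamma(\bar f_l)\big\}\Big]\le1.$$

So, except with probability $e^{-x}+o(1)$,

$$q\Gamma(\hat f)\ge\sum_l\Gamma(\bar f_l)\ge(1-\delta)\sum_l\log f_l(W_l)-x/\eta.$$

Combining the two bounds proves (A.3). □

For a score $\ell$, let $G(\ell)=E\{\log\ell(Y|O)\mid\text{pilot arrays}\}$, where $O$ is $O_{1k}$ or $O_{2k}$ as appropriate. For $O=O_{1k}$, let $\ell^\circ(r|O)=R\,\mathbb P(Y=r|O)$ and $I=G(\ell^\circ)$. Fix

$$\delta_2=\epsilon^2/100,\qquad x=\log(5/\epsilon),\qquad a=\frac{73x(1+\log K)}{\epsilon^2\delta_2}.$$

**Lemma A.4.**

(1) $I\le\iota$, and $I-E\,G(\ell_1)\le18\delta_1\iota/\epsilon+o(1/p)$.

(2) With probability at least $1-2e^{-x}-o(1)$,

$$(1-\delta_2)G(\ell^*)\ge(1-\epsilon/4)\iota-a/p.\tag{A.5}$$

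(3) $E\log^2\ell^\circ(Y|O)\le2\{1+\log(H+1)\}I+o(1/p)$.

*Proof.* Let $m_i=K(j_i-j_{i-1})\ge\epsilon N/6$. By Lemma A.2(1), the expected logarithms of the ratios (3.2) telescope over the $m_i$ positions. Thus

$$m_iG(\ell_i)=\Gamma(\hat f_i)-E_P\log E_0(\hat f_i\mid\text{first }j_{i-1}\text{ rows})\ge\Gamma(\hat f_i)-D_{j_{i-1}}-\Lambda/q.\tag{A.6}$$

Here we used $E_P\log g\le D_j+\log E_0g$, which holds for any positive function $g$ of $j$ rows. By (C3), $(\Lambda+1)/(qm_i)=o(1/p)$.

The chain rule gives $m_1I=D_{j_1}-D_{j_0}$, so $I\le\iota$ by convexity. For $i=1$ we have $j_1-j'\le2\delta_1J$. Convexity then gives $D_{j_1}-D_{j'}\le2\delta_1N\iota$ and $D_{j'}\le N\iota$. Hence $D_{j_1}-(1-\delta_1)D_{j'}\le3\delta_1N\iota$, and (1) follows from (A.2) and (A.6).

For $i=2$, convexity gives $D_{j'}\ge D_{j_1}+K(j'-j_1)\iota$ and $D_{j_1}\le Kj_1\iota$. Therefore

$$(1-2\delta_2)D_{j'}-D_{j_1}\ge K(j'-j_1-2\delta_2j')\iota\ge(m_2-4\delta_2N)\iota.$$

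On the event (A.3), it follows that

$$G(\ell_2)\ge\Big(1-\frac{24\delta_2}\epsilon\Big)\iota-\frac{72a}{73p}-o(1/p).\tag{A.7}$$

We next show that capping loses almost nothing. Let $T$ be the table of the full array, and let $\mathcal E$ be the event that no label occurs in it more than $2N/R$ times. Then $\mathbb P(\mathcal E^c)\le\zeta:=Re^{-N/(3R)}$, and $pR\zeta\log^2R=o(1)$ by (C3). Given $(O,T)$, the label $Y$ is a uniform draw from the $J-t+1\ge\epsilon J/6$ unseen entries of column $b$. Thus, for either value of $i$,

$$c_r:=R\,\mathbb P(Y=r|O,T)\le H\quad\text{on }\mathcal E.$$

On $\mathcal E$ we have $\{c_r-\ell^*(r)\}\log[\ell^*(r)/\{\lambda\ell_2(r)\}]\ge0$ for each $r$. Indeed, the logarithm vanishes unless $\ell^*(r)=H$, and then both factors are nonpositive. Since $c$, $\ell^*$, and $\ell_2$ each sum to $R$,

$$\sum_rc_r\log\frac{\ell^*(r)}{\ell_2(r)}\ge\sum_r\ell^*(r)\log\frac{\ell^*(r)}{\ell_2(r)}\ge0.$$

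On $\mathcal E^c$ we use $\ell^*\ge\ell_2/R$. So $G(\ell^*)\ge G(\ell_2)-\zeta\log R$, and (A.7) gives (2).

Finally, $\ell^\circ(r|O)\le H+R\,\mathbb P(\mathcal E^c|O)$, so $\max_r\ell^\circ(r|O)>H+1$ with probability at most $R\zeta$. Write

$$E\log^2\ell^\circ(Y|O)=E\Big\{R^{-1}\sum_r\ell^\circ(r|O)\log^2\ell^\circ(r|O)\Big\}.$$

By Lemma A.1(3), the terms with $\ell^\circ\le H+1$ contribute at most $2\{1+\log(H+1)\}I$. The others contribute at most $R\zeta\log^2R$. □

*Proof of Theorem 3.2.* Set $\eta=\delta_2/(2\log H)$, $u_0=a+x$, and $u=u_0+a+x/\eta$. Condition on pilot arrays that satisfy (A.5). Then

$$E\,\bar\ell(Y|O)\ge1+G(\bar\ell)\ge1+(1-\delta_2)G(\ell^*)\ge1-a/p.$$

The law of $(O,Y)$ is unchanged by renaming the classes. The scores are unchanged when $r$ and the labels in $O$ are renamed together. So the law of a score at $r$, given $Y=y$, depends only on whether $r=y$. Since $\sum_r\bar\ell(r|O)=R$, for $r\ne y$ we obtain

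$$E\{\bar\ell(r|O)\mid Y=y\}=\frac{R-E\,\bar\ell(Y|O)}{R-1}\le1+a/p.$$

Independence across predictors, Markov's inequality, and a union bound give

$$\mathbb P\Big(\max_{r\ne Y}S_r\ge\log R+u_0\Big)\le e^{a-u_0}=e^{-x}.\tag{A.8}$$

This holds whatever the value of $\iota$.

By Lemma A.1(2) with $V=\log H$, we have $Ee^{-\eta S_Y}\le\exp\{-\eta p_1(1-\delta_2)G(\ell^*)\}$. So, except with probability $e^{-x}$,

$$S_Y\ge(1-3\epsilon/4)p\iota-a-x/\eta.$$

Under the hypothesis of (1), the right side is at least $\log R+u_0$. Hence $\mathrm{err}\le4e^{-x}+o(1)=4\epsilon/5+o(1)$, which proves (1).

For (2), let $\Sigma=\sum_{k\le p_0}\log\ell^\circ(Y|O_{1k})$. If $R_0$ is large enough, then

$$E\Sigma\le p_0\iota\le(1-\epsilon/4)(\log R+u)\le(1-\epsilon/8)\log R.$$

By symmetry, the summands are independent and identically distributed. Lemma A.4(3) gives $\mathrm{var}(\Sigma)\le2\{1+\log(H+1)\}\log R+o(1)$.

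Given $Y=y$, the law of $(O_{1k})_{k\le p_0}$ has density $\prod_k\ell^\circ(y|O_{1k})$ with respect to the product of the marginal laws. Summing over the decision regions of any rule, we see that it is correct with probability at most

$$\mathbb P\{\Sigma>(1-\epsilon/16)\log R\}+R^{-\epsilon/16}.$$

By Chebyshev's inequality, this is at most $\epsilon/2$ once $R_0=R_0(\epsilon,K)$ is large enough. Lemma A.2(3) completes the proof. □

*Proof of Theorem 3.1.* The conclusion holds in both cases of Theorem 3.2. In the remaining case $R<R_0$, and so $p\iota\le b_0:=2(\log R_0+u)$. The constant $b_0$ does not involve $\delta_1$, so we may set $\delta_1=\epsilon^3/(900b_0)$.

By Lemma A.4(2) and (A.8), the first branch of Step 4 outputs a wrong label with probability at most $3\epsilon/5+o(1)$. It remains to bound the error of the rule that maximizes $\prod_k\ell_1(r|O_{1k})$.

Condition on the pilot arrays. By symmetry, $E\,\ell_1(y|O)=1$ for each $y$, so $\mathbb Q(o|y)=\mathbb P(o)\ell_1(y|o)$ is a probability distribution in $o$. Under $\mathbb Q$, let $Y$ be uniform and let $(O_{1k})_{k\le p_1}$ be independent draws from $\mathbb Q(\cdot|Y)$. The rule in question is the Bayes rule for $\mathbb Q$. The Kullback–Leibler divergence of the true joint law from $\mathbb Q$ is $p_1\{I-G(\ell_1)\}$.

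The error of this rule exceeds the true Bayes error for $(O_{1k})_{k\le p_1}$ by at most twice the total variation distance between the two laws. By the inequalities of Pinsker and Jensen and Lemma A.4(1), the average excess is at most

$$[2p\{I-E\,G(\ell_1)\}]^{1/2}\le\{36\delta_1b_0/\epsilon+o(1)\}^{1/2}=\epsilon/5+o(1).$$

Since $p_1\ge p_0$, that Bayes error is at most $\mathrm{err}^*+o(1)$ by Lemma A.2(3). Altogether, $\mathrm{err}\le\mathrm{err}^*+4\epsilon/5+o(1)$. □

*Proof of Corollary 3.1.* The ranks do not depend on the $g_k$, so we take each to be the identity. Since $\iota\ge D_{j_1}/n$ and $n=p^{o(1)}$, Theorem 3.2(1) applies once $pD_{j_1}\ge p^c$ for some $c>0$.

Let $a_b$ be the mean of $\psi'(\varepsilon)$ on the $b$th of $K$ equiprobable intervals for $\varepsilon$. Then $\mathcal F_K=K^{-1}\sum_ba_b^2\to\mathcal F$ as $K\to\infty$. Define

$$U=(Kj_1\mathcal F_K)^{-1/2}\sum_{t\le j_1}\sum_ba_bZ_{tb},\qquad\mathcal A=\{U\ge(2w\log p)^{1/2}\}.$$

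Hoeffding's inequality gives $P_0(\mathcal A)\le p^{-w}$.

Let $w_0=\max\{\rho,\min(4\rho,1)\}$, and define $\nu>0$ by $n\nu^2\mathcal F=2w_0\log p$. Let $P_\nu$ be the law of a pool with $X=\nu Y+\varepsilon$. Given the predictor values, the labels are independent with means $\tanh[\{\psi(X+\nu)-\psi(X-\nu)\}/2]$. After division by $\nu$, this mean tends to $\psi'(\varepsilon)$ in $L^1$. The law of large numbers, the consistency of sample quantiles, and $n\nu^2\to\infty$ give

$$U=\nu(Kj_1\mathcal F_K)^{1/2}\{1+o_P(1)\}.$$

Hence $P_\nu(\mathcal A)\to1$ whenever $w<(1-3\epsilon/5)w_0\mathcal F_K/\mathcal F$. For large $K$ and small $\epsilon$, we may thus take $w$ as close to $w_0$ as we wish.

Take $\mu>0$ and put $d=(\sqrt{w_0}-\sqrt\rho)^2<w_0$. A Taylor expansion gives $\mathrm{KL}(P_\nu\|P_\mu)\le\{d+o(1)\}\log p$. The inequality $\log P_\mu(\mathcal A)\ge-\{\mathrm{KL}(P_\nu\|P_\mu)+\log2\}/P_\nu(\mathcal A)$ then yields $P_\mu(\mathcal A)\ge p^{-d-o(1)}$. For $w>d$, it follows that

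$$\Delta:=P(\mathcal A)-P_0(\mathcal A)\ge p^{-\beta}\{P_\mu(\mathcal A)/2-P_0(\mathcal A)\}\ge p^{-\beta-d-o(1)}.$$

The Kullback–Leibler divergence dominates the squared Hellinger distance, so

$$pD_{j_1}\ge p\{P(\mathcal A)^{1/2}-P_0(\mathcal A)^{1/2}\}^2\ge\frac p8\min(\Delta,p^w\Delta^2)\ge p^{\min(1-\beta-d,\ 1-2\beta-2d+w)-o(1)}.$$

It suffices to check that both exponents are positive at $w=w_0$. If $\rho<1/4$, then $\beta<3/4$, and they equal $1-\beta-\rho>0$ and $1-2\beta+2\rho>0$. If $\rho\ge1/4$, then $w_0\ge1$ and $d=(1-\sqrt\rho)_+^2<1-\beta$, so both are again positive. □

*Proof of Proposition 4.1.* Let $h_{\mathbf i}$ be the index when $i_b$ entries are drawn from column $b$. By the formula in Proposition 2.1(1) and Jensen's inequality, it is nondecreasing in each $i_b$.

Let $L_z$ be the density of the subsample of $z$ with respect to $P_0$. Then $v_z$ is the average of $L_{\sigma z}$ over all renamings $\sigma$, so $h_{\mathbf i}(z)=(R!)^{-1}\sum_\sigma E_0(L_zL_{\sigma z})$. The last expectation factorizes over columns. A column with count vectors $c$ and $c'$ and subsample size $i$ contributes

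$$\frac{R^i}{i!\binom ji^2}\sum_{m_1+\cdots+m_R=i}\ \prod_r\binom{c_r}{m_r}\binom{c'_r}{m_r}m_r!.$$

Draw the $i_b$ independently with probabilities $\binom ji^2i!\,x^i/M_{j,j}(x)$, so that $Ei_b=(1-\delta)j$. The display then averages to $\prod_rM_{c_r,c'_r}(Rx)/M_{j,j}(x)$. Hence $\tilde h=2^KE\,h_{\mathbf i}$.

The polynomial $M_{j,j}$ counts matchings in a complete bipartite graph, so its zeros are real and negative (Heilmann and Lieb 1972). Each $i_b$ is therefore a sum of $j$ independent Bernoulli variables. Such a sum is at least the integer part of its mean with probability at least $1/2$ (Jogdeo and Samuels 1968). Monotonicity now gives $\tilde h\ge h$. By Maclaurin's inequality, $E\binom{i_b}d\le\binom jd(1-\delta)^d$. Averaging the first bound in (A.1), with $i_b$ in place of $j'$, gives $E_0\tilde h\le2^KC_\delta$. □
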